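\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\title[Reconstructing networks from influences]{Reconstructing two-terminal networks from non-weighted Banzhaf influences, up to duality and relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PhiB}{\Phi_{\mathrm{B}}}

\begin{document}

\begin{abstract}
The non-weighted Banzhaf influences of coalitions determine only half of the Fourier coefficients of a pseudo-Boolean function, and doubly exponentially many semicoherent systems can have the same influences. We show that these numbers nevertheless determine the structure function of an undirected two-terminal network, among all such networks, up to duality and a relabeling of the edges. No relabeling is needed unless the network is a Wheatstone bridge, with an arbitrary network in place of its middle edge, or one of two networks with four edges. More generally, we find all the ports of binary matroids that have the same influences as a given network. It follows that a $3$-connected graphic matroid is determined up to duality, among connected binary matroids, by the increments of its connectivity function at a single element.
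\end{abstract}

\maketitle

\section{Introduction}

Let $N$ be a set of $n$ components and let $\phi\colon 2^N\to\{0,1\}$ be a \emph{semicoherent system}, that is, a nondecreasing function with $\phi(\varnothing)=0$ and $\phi(N)=1$. The \emph{Banzhaf influence} of a coalition $S\subseteq N$ on $\phi$ is
$$
\PhiB(\phi,S) ~=~ \frac{1}{2^{n-|S|}}\,\sum_{T\subseteq N\setminus S}\big(\phi(T\cup S)-\phi(T)\big)\, .
$$
It is the probability that the state of the system still depends on $S$ after a fair coin has been tossed for every other component. This quantity is due to Ben-Or and Linial \cite{BenLin90}; see \cite{MarKojFuj07} for its role in game theory. Two systems $\phi,\psi$ on $N$ \emph{have the same influences} if $\PhiB(\phi,S)=\PhiB(\psi,S)$ for every $S\subseteq N$.

Marichal and Mathonet \cite{MarMat14} studied how much of a pseudo-Boolean function can be recovered from its influences. With generically biased coins, only an additive constant is lost. With fair coins, the linear map $\PhiB$ has a kernel of dimension $2^{n-1}$. In particular, it never separates $\phi$ from its \emph{dual}
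$$
\phi^d(T) ~=~ 1-\phi(N\setminus T)\, .
$$
They also interpreted the influences in system reliability theory. The basic systems of that theory are the two-terminal networks, which function when the working edges of a graph connect two given vertices (see, e.g., \cite{BarPro81}). Since networks do not form a linear space, the dimension of the kernel leaves the following question open: \emph{can a network be recovered from its non-weighted influences?} We show that, among undirected networks, its structure function can be recovered up to duality and relabeling, and we describe exactly which relabelings occur.

The closest earlier results that we know of belong to matroid theory. Lehman \cite{Leh64} proved that a connected matroid is determined by its port at one element, that is, by the increments of its \emph{rank} function at that element. Seymour \cite{Sey88} proved that two connected binary matroids with the same \emph{connectivity} function are equal or dual, and that this fails for general matroids. Lemos \cite{Lem94} obtained the same conclusion for arbitrary connected matroids whose rank and corank differ. The theorems of Seymour and Lemos assume that the whole connectivity function is known. The influences of a network amount to the increments of this function at one element only, and we will see that this is strictly less information. For a related question on recovering simple games from the power indexes of single players, see Fried \cite{Fri26}.

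The outline is as follows. In Section~2 we describe the semicoherent systems with given influences and show that there can be as many as $2^{\binom{n-1}{\lfloor n/2\rfloor-1}}$ of them. We also recall the class of binary systems (ports of binary matroids), which contains the networks and their duals. In Section~3 we prove the main result, Theorem~\ref{thm:main}: if a network $\phi$ lies outside three explicit families, then $\phi$ and $\phi^d$ are the only binary systems with its influences. In Section~4 we solve the problem for these three families and deduce the answer to the question above (Theorem~\ref{thm:net}). In Section~5 we give applications to matroids and to reliability polynomials.

\section{Systems with the same influences}

In this section we translate the equality of influences into combinatorial terms. From now on, a \emph{system} is a semicoherent system.

The \emph{level function} of a system $\phi$ is $h_\phi=\phi+\phi^d$. It is nondecreasing, takes its values in $\{0,1,2\}$, and satisfies $h_\phi(N\setminus T)=2-h_\phi(T)$. A set of level $1$ is said to be \emph{thin}.

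By \cite[Proposition~4.6]{MarMat14}, the kernel of $\PhiB$ consists of the functions $f\colon 2^N\to\mathbb{R}$ such that $f(T)=f(N\setminus T)$ for every $T\subseteq N$. Applying this to $f=\phi-\psi$ gives the following fact, which we will use without further mention.

\begin{proposition}[\cite{MarMat14}]
Two systems $\phi$ and $\psi$ on $N$ have the same influences if and only if $h_\phi=h_\psi$.
\end{proposition}

Thus the influences leave undetermined only the values on the thin sets. These values are constrained as follows.

\begin{lemma}\label{lem:thin}
Let $\phi$ be a system and let $T,U\subseteq N$.
\begin{enumerate}
\item[(a)] If $T$ and $U$ are thin and $T\subseteq U$, then $\phi(T)=\phi(U)$.
\item[(b)] If $T$ and $U$ are disjoint and have positive levels, then both are thin and $\phi(T)=\phi(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (a) holds because $\phi$ and $\phi^d$ are nondecreasing and their sum is the same at $T$ and $U$. In (b) we have $1\leqslant h_\phi(T)\leqslant h_\phi(N\setminus U)=2-h_\phi(U)\leqslant 1$. Then (a) gives $\phi(T)=\phi(N\setminus U)=1-\phi^d(U)=\phi(U)$.
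\end{proof}

For general systems there is no other constraint. Consider the equivalence relation on the thin sets of $\phi$ generated by inclusion and complementation, and let $c(\phi)$ be the number of its classes.

\begin{proposition}\label{prop:fiber}
Exactly $2^{c(\phi)}$ systems have the same influences as $\phi$. For $n\geqslant 2$, the largest possible value of $c(\phi)$ is $\binom{n-1}{\lfloor n/2\rfloor-1}$.
\end{proposition}

\begin{proof}
A system with level function $h_\phi$ equals $h_\phi/2$ on the sets that are not thin, and it is constant on each class by Lemma~\ref{lem:thin}. Conversely, every Boolean function with these two properties is a system with level function $h_\phi$.

If $T$ and $U$ lie in different classes, then $T\cap U$, $T\setminus U$, $U\setminus T$, and $N\setminus(T\cup U)$ are all nonempty. By a theorem of Katona \cite{Kat73} and Kleitman and Spencer \cite{KleSpe73}, a family in which any two members have this property has at most $\binom{n-1}{\lfloor n/2\rfloor-1}$ members. To attain the bound, give weight $1$ to every component, except that one component gets weight $2$ if $n$ is odd. Let $\phi(T)=1$ when $T$ has more than half of the total weight. The thin sets are those with exactly half of the weight. They form an antichain made of $\binom{n-1}{\lfloor n/2\rfloor-1}$ complementary pairs.
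\end{proof}

We now identify $2^N$ with $\F_2^N$ and write $+$ for the symmetric difference.

\begin{definition}
A family $\cP\subseteq 2^N$ \emph{generates} a system $\psi$ if $\psi(T)=1$ exactly when $T$ contains a member of $\cP$. A system is \emph{binary} if it is generated by an affine subspace of $\F_2^N$, that is, by a family closed under sums of an odd number of members.
\end{definition}

The next lemma is a classical property of binary clutters (see \cite{Leh64,Sey76}).

\begin{lemma}\label{lem:binary}
If an affine subspace $\cP$ generates $\psi$, then $\psi^d$ is generated by the affine subspace
$$
\cQ ~=~ \{Q\subseteq N : |P\cap Q|~\mbox{is odd for every}~P\in\cP\}\, .
$$
\end{lemma}

\begin{proof}
We have $\psi^d(T)=1$ if and only if $T$ meets every member of $\cP$. This means that the affine subspace $\{P\cap T:P\in\cP\}$ of $\F_2^T$ avoids the origin, or equivalently, that some linear form on $\F_2^T$ equals $1$ on it.
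\end{proof}

Note that a sum of an even number of members of $\cQ$ never lies in $\cQ$, and likewise for $\cP$.

\section{Binary systems with the influences of a network}

A \emph{network} is a finite undirected graph $G$, with vertex set $V$, edge set $N$, and distinct terminals $s,t\in V$, in which every vertex and every edge lies on an $s$--$t$ path. Parallel edges are allowed.\footnote{An edge lying on no $s$--$t$ path has influence zero, so such edges can be recognized and discarded.} By a \emph{path} we always mean an $s$--$t$ path, identified with its edge set; thus ``disjoint'' means edge-disjoint. The \emph{inner} vertices and edges of a path are those that remain when $s$ and $t$ are deleted. A \emph{cut} is a minimal set of edges meeting every path. The \emph{structure function} $\phi_G$ is generated by the paths, and $\phi_G^d$ is generated by the cuts. The system $\phi_G$ is binary, since it is also generated by the edge sets whose vertices of odd degree are exactly $s$ and $t$.

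For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. We omit braces around single vertices. The cuts are the sets $\delta(X)$ such that $s\in X$, $t\notin X$, and both $X$ and $V\setminus X$ induce connected subgraphs. A path and a cut always have an odd number of common edges. The graphs $G-s$ and $G-t$ are connected, and every component of $G^\circ=G-s-t$ is adjacent to both terminals. For a set $K$ of vertices of $G^\circ$, we denote by $A_K$ and $B_K$ the sets of edges joining $K$ to $s$ and to $t$, respectively.

Three families of networks play a special role.
\begin{itemize}
\item The network $\Theta_k$ consists of $k$ paths of length two, connected in parallel.
\item The network $D_k$ consists of $k$ pairs of parallel edges, connected in series. With the natural labeling, $\phi_{D_k}=\phi_{\Theta_k}^d$.
\item For a network $H$ with terminals $u_1,u_2$, the \emph{Wheatstone network} $W(H)$ is obtained by adding new terminals $s,t$ and four edges $a_i=su_i$, $b_i=u_it$ $(i=1,2)$. When $H$ is a single edge, this is the usual bridge structure.
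\end{itemize}

\begin{theorem}\label{thm:main}
Let $G$ be a network and let $\psi$ be a binary system with the same influences as $\phi_G$. Then $\psi=\phi_G$ or $\psi=\phi_G^d$, unless $G$ is a Wheatstone network or one of the networks $\Theta_k$, $D_k$ with $k$ even.
\end{theorem}

The rest of this section contains the proof. The recurring idea is to add three sets known to lie in one of the affine subspaces attached to $\psi$, and then to ask which path or cut of $G$ the sum can contain.

\subsection{Reversed paths and cuts}

Fix a network $G$ and a binary system $\psi$ with the same influences as $\phi=\phi_G$. Let $\cP$ and $\cQ$ be as in Lemma~\ref{lem:binary}. Replacing $\psi$ with $\psi^d$ exchanges these two families. Since $h_\phi=h_\psi$, a set contains both a path and a cut if and only if it contains members of both $\cP$ and $\cQ$.

\begin{lemma}\label{lem:rules}
The following rules hold.
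\begin{enumerate}
\item[(R1)] Every member of $\cP\cup\cQ$ contains a path or a cut.
\item[(R2)] Every thin path or thin cut lies in exactly one of $\cP$ and $\cQ$.
\item[(R3)] If $J\in\cP$ contains no path, or contains no cut, then every path or cut contained in $J$ is thin and lies in $\cP$. The same holds for $\cQ$.
\item[(R4)] Two paths, or two cuts, that are disjoint or are contained in a common thin set are thin and lie in the same family.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of $\cP\cup\cQ$ have positive level, which gives (R1). A thin path or cut contains a member of exactly one of the families, and its proper subsets have level $0$. This gives (R2). In (R3) the set $J$ is thin, so it contains no member of the other family and (R2) applies. Finally, (R4) follows from (R2) and Lemma~\ref{lem:thin} applied to $\psi$.
\end{proof}

We will constantly use the fact that a set contains no cut if and only if it is disjoint from some path, and contains no path if and only if it is disjoint from some cut.

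\begin{definition}
A path is \emph{reversed} if it is thin and lies in $\cQ$. A cut is \emph{reversed} if it is thin and lies in $\cP$.
\end{definition}

Every reversed path is disjoint from some path, and every path disjoint from it is reversed by (R4). If no path and no cut is reversed, then $\psi\geqslant\phi$ and $\psi^d\geqslant\phi^d$, so that $\psi=\phi$.

In the next two subsections we assume that
\begin{equation}\label{eq:standing}
\mbox{$s$ and $t$ are not adjacent and $\delta(s),\delta(t)\in\cQ$.}
\end{equation}
The cuts $\delta(s)$ and $\delta(t)$ are then disjoint, hence thin. Since (\ref{eq:standing}) is symmetric in $s$ and $t$, every statement below has a mirror image, which we use freely.

\subsection{The case where some path is reversed}

Let $P$ be a reversed path. Denote its first edge by $a$, its last edge by $b$, and the set of its inner edges by $P^\circ$. The \emph{pieces} of $P$ are the components of the graph obtained from $G^\circ$ by deleting the edges in $P^\circ$. For every piece $K$ we have
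\begin{equation}\label{eq:piece}
\delta(s\cup K) ~\subseteq~ (\delta(s)\setminus A_K)\cup B_K\cup P^\circ\, .
\end{equation}
A piece $K$ is \emph{crossing} if $A_K$ and $B_K$ are nonempty. A path disjoint from $P^\circ$ runs through a single piece, which is crossing. Conversely, for $x\in A_K$ and $y\in B_K$ we can choose a path $P_{xy}$ through $K$, disjoint from $P^\circ$, with end edges $x$ and $y$.

\begin{lemma}\label{lem:crossing}
The pieces containing the first and the last inner vertex of a reversed path $P$ are crossing.
\end{lemma}

\begin{proof}
Let $K$ be the piece with $a\in A_K$ and suppose that $B_K=\varnothing$. Take a cut $Q\subseteq\delta(s\cup K)$. By (\ref{eq:piece}) it is disjoint from $\delta(t)$, so $Q\in\cQ$, and it is contained in $\delta(s)+P$. Hence $J=\delta(s)+P+Q$ lies in $\cQ$ and is disjoint from $Q$. A path $P'$ disjoint from $P$ meets $\delta(s)+P$ only in its first edge, which must therefore lie in $Q$. Thus $J$ is also disjoint from $P'$, contradicting (R1).
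\end{proof}

Two paths are \emph{internally disjoint} if they have no common inner vertex.

\begin{proposition}\label{prop:theta}
Assume (\ref{eq:standing}). If some reversed path is internally disjoint from another path, then $G=\Theta_k$ with $k$ even.
\end{proposition}

\begin{proof}
Let $\cI$ be the set of reversed paths that are internally disjoint from some path. A path internally disjoint from a member of $\cI$ is again in $\cI$. In particular, $\cI$ has two internally disjoint members. It follows that $\cI$ contains every path of length two, and that it contains a path through each component of $G^\circ$.

Fix a component $C$ of $G^\circ$, a shortest $P\in\cI$ through $C$, and a path $P'$ internally disjoint from $P$. We first observe that
\begin{equation}\label{eq:only}
\mbox{$a$ and $b$ are the only edges joining a terminal to an inner vertex of $P$.}
\end{equation}
Indeed, another such edge $x$ at $s$, followed by a final segment of $P$, gives a path $P_1\in\cI$. By minimality $x$ is parallel to $a$. Then $\delta(s)+P+P_1=\delta(s)\setminus\{a,x\}$ lies in $\cQ$, contradicting (R1). As a consequence of (\ref{eq:only}), we have the following.
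\begin{enumerate}
\item[($*$)] If a path does not start with $a$ and all its inner edges lie in $P^\circ$, then it has length two and its middle vertex is not on $P$.
\end{enumerate}
The cuts $D=\delta(s\cup C)$ and $D'=\delta(t\cup C)$ are disjoint, so they lie in the same family.

\emph{Step 1: $D$ and $D'$ lie in $\cP$.} Suppose that they lie in $\cQ$. Let $K$ and $L$ be the pieces of $P$ with $a\in A_K$ and $b\in B_L$. Exchanging $s$ and $t$ if necessary, we may assume that $K=L$ or that $P'$ does not run through $K$.

Take a cut $Q\subseteq\delta(s\cup K)$. We claim that $Q\in\cQ$. If $P$ has length two, then $K=C$ and $Q=D$. Otherwise, a path in $Q\cup D$ would run through $C$ and have length two by ($*$), contrary to the choice of $P$. So $Q\cup D$ is thin and the claim follows from (R4).

Hence $J=P+\delta(s)+Q$ lies in $\cQ$, and $a\notin J$. If $K=L$, then $P_{ab}$ meets $\delta(s\cup K)$ only in $b$; thus $b\in Q$ and $P_{ab}$ is disjoint from $J$. If $P'$ does not run through $K$, then it meets $P\cup\delta(s)\cup B_K$ only in its first edge; thus this edge lies in $Q$ and $P'$ is disjoint from $J$. In both cases $J$ contains no cut, so it contains a path. This path ends in $B_C$ and, by ($*$), it has the form $\{a_2,b_2\}$ with middle vertex not on $P$. By minimality we get $P=\{a,b\}$.

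Let $U$ consist of $a$, $b_2$, and all the edges with both ends in $C$. It contains a path. We claim that $\psi^d(U)=1$. This is clear if $U$ contains a cut. Otherwise some path is disjoint from $U$. By (\ref{eq:only}), the only edge outside $U$ at the middle vertex of $P$ is $b$. So this path is disjoint from $P$, hence reversed, and the claim follows from Lemma~\ref{lem:thin}(b). Now take $J'\in\cQ$ with $J'\subseteq U$. Every path or cut in $U$ contains $a$, so $a\in J'$. Then $J'+P+\delta(t)\in\cQ$ is disjoint from both $\delta(s)$ and $P$, contradicting (R1).

\emph{Step 2: $C$ is a single vertex of degree two.} By Step 1, the set $D\cup\delta(s)=\delta(s)\cup B_C$ contains members of both families. So it contains a path, which has length two. Therefore $P=\{a,b\}$.

Suppose that $B_C\neq\{b\}$. Then $\delta(s)$ is the only cut in $\delta(s)\cup\{b\}$ and, by (\ref{eq:only}), $P$ is the only path there. This set has level $2$, so it contains some $J\in\cP$. Since $P$ and $\delta(s)$ are thin and lie in $\cQ$, rules (R1)--(R3) force $J$ to contain both of them. But then $|J\cap P|=2$, which is impossible for $J\in\cP$ and $P\in\cQ$. Thus $B_C=\{b\}$ and, symmetrically, $A_C=\{a\}$. As every vertex lies on a path, $C$ is a single vertex.

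Since $C$ was arbitrary, $G=\Theta_k$ for some $k$, and all its paths lie in $\cQ$. Finally, $\delta(t)\in\cQ$ is the sum of $\delta(s)$ and these $k$ paths, so $k$ is even.
\end{proof}

\begin{proposition}\label{prop:series}
Assume (\ref{eq:standing}). Suppose that some path is reversed, but that no reversed path is internally disjoint from another path. Then $G$ is a Wheatstone network, or $G=D_k$ with $k$ even.
\end{proposition}

\begin{proof}
The hypothesis implies that $G^\circ$ is connected. Let $P$ and $P'$ be any two disjoint reversed paths, with end edges $a,b$ and $a',b'$. Let $K$ be the piece of $P$ through which $P'$ runs. It is the only crossing piece, since a path through another one would be internally disjoint from $P'$. By Lemma~\ref{lem:crossing} we have $a\in A_K$ and $b\in B_K$.

\emph{Step 1: $A_K=\{a,a'\}$, $B_K=\{b,b'\}$, and there is a reversed path $P_1$ with end edges $a',b'$ whose inner vertices and inner edges all belong to $P$.} The set $A_K\cup P^\circ$ meets every path, so it contains a cut $Q_s$. This cut contains $A_K$ because it meets every $P_{xy}$, and it lies in $\cQ$ because it is disjoint from $\delta(t)$. Similarly there is a cut $Q_t\in\cQ$ with $B_K\subseteq Q_t\subseteq B_K\cup P^\circ$. The set
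$$
P+Q_s+Q_t ~\subseteq~ (A_K\setminus\{a\})\cup(B_K\setminus\{b\})\cup P^\circ
$$
lies in $\cQ$ and is disjoint from $P_{ab}$. By (R1) and (R3) it contains a reversed path $P_1$, with end edges $a_1\neq a$ and $b_1\neq b$. The inner edges of $P_1$ lie in $P^\circ$, and $P_1$ is not internally disjoint from $P$. Hence all its inner vertices lie on $P$.

The set $P\cup\delta(s)$ has level $2$, so it contains some $J\in\cP$. Since $J$ meets $\delta(t)$, we have $J\cap\delta(t)=\{b\}$. Suppose that there is an $x\in A_K\setminus\{a,a_1\}$. Then $P_{xb_1}$ is disjoint from $P$ and $P_{xb}$ is disjoint from $P_1$, so both lie in $\cQ$. But $|J\cap P_{xb}|=|J\cap P_{xb_1}|+1$, and these numbers cannot both be odd. Thus $A_K=\{a,a_1\}$ and, symmetrically, $B_K=\{b,b_1\}$. In particular, $a'=a_1$ and $b'=b_1$.

\emph{Step 2: both terminals have degree two.} Suppose that $x\in A_L$ for some piece $L\neq K$. As $G^\circ$ is connected, $L$ contains a vertex of $P$. Follow $x$, then go inside the piece $L$ until $P$ is first reached, and then follow $P$ to $t$. The resulting path is disjoint from $P'$. Step 1, applied to $P'$ and this path, shows that the inner end of $x$ lies on $P'$, hence in $K$. This is a contradiction. So $\delta(s)=\{a,a'\}$ and, symmetrically, $\delta(t)=\{b,b'\}$.

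\emph{Step 3: conclusion.} Let $u,w,u',w'$ be the inner ends of $a,b,a',b'$, respectively. A path disjoint from $P_1$ has end edges $a,b$. Applying Step 1 to $P_1$ and such a path, we see that $u$ and $w$ lie on $P_1$. So the inner part of $P_1$ is the whole inner part of $P$, and $\{u',w'\}=\{u,w\}$.

If $u\neq u'$, then $u'=w$ and $w'=u$, and $G$ is a Wheatstone network. If $u=u'$, then $G$ is a series connection of $k\geqslant 2$ blocks, the first of which is a pair of parallel edges. Every cut lies in one block, so it is disjoint from $\delta(s)$ or from $\delta(t)$, and hence lies in $\cQ$. Reordering the blocks therefore preserves $\phi$ and all the hypotheses of the proposition, and it never produces a Wheatstone network. Since any block can be put first, every block is a pair of parallel edges, that is, $G=D_k$. Finally, $P'\in\cQ$ is the sum of $P$ and the $k$ cuts, so $k$ is even.
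\end{proof}

\subsection{The case where no path is reversed}

In this subsection we assume (\ref{eq:standing}) and that no path is reversed. Thus every thin path lies in $\cP$.

Let $Q=\delta(X)$, with $s\in X$, be a reversed cut. Its \emph{$s$-parts} are the components of the subgraph induced by $X\setminus s$, and its \emph{$t$-parts} are the components of the subgraph induced by $V\setminus(X\cup t)$. Each $s$-part $K$ is adjacent both to $s$ and to $V\setminus X$, and $\delta(K)$ is the disjoint union of $A_K$ and $Q_K=Q\cap\delta(K)$. Hence the cuts contained in $Q\cup\delta(s)$ are exactly the sets
\begin{equation}\label{eq:cuts}
\delta(s\cup Y) ~=~ \big(Q\cap\delta(s)\big)\cup\bigcup_{K\subseteq Y}Q_K\cup\bigcup_{K\not\subseteq Y}A_K\, ,
\end{equation}
where $Y$ is a union of $s$-parts and $K$ ranges over the $s$-parts.

All these cuts are thin. Indeed, a path in (\ref{eq:cuts}) could not continue after an edge of $A_K$ with $K\not\subseteq Y$, so it would lie in $Q$. Also, $Q\cap\delta(s)\neq\varnothing$ by (R4).

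Call an $s$-part $K$ \emph{reversing} if the cut $\delta(s\cup K)$ is reversed. Such a part exists, since otherwise
$$
Q ~=~ \delta(s)+\sum_K\big(\delta(s)+\delta(s\cup K)\big)
$$
would lie in $\cQ$. Reversing $t$-parts are defined symmetrically.

\begin{lemma}\label{lem:parts}
Let $Q$ be a reversed cut.
\begin{enumerate}
\item[(a)] For $a\in\delta(s)\setminus Q$, the set $Q\cup\{a\}$ contains at most one path. Such a path is thin and lies in $\cP$.
\item[(b)] If $K$ is a reversing $s$-part, then $|A_K|=1$ and $\delta(K)$ contains a path, denoted $P_K$.
\item[(c)] If an $s$-part $K$ contains the middle vertex of a path of length two, then $|A_K|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A path in $Q\cup\{a\}$ starts with $a$, so it avoids $Q\cap\delta(s)$. By (\ref{eq:cuts}) it contains no cut. Thus it is thin and lies in $\cP$. If there were two such paths $P_1\neq P_2$, then $Q+P_1+P_2\in\cP$ would be a proper subset of $Q$, contradicting (R1).

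(b) We may assume that $Q=\delta(s\cup K)$. The set $Q\cup\delta(s)$ contains members of both families, so it contains a path $P$. Its first edge $a$ lies in $A_K$, and $P\subseteq\{a\}\cup Q_K$. Suppose that $A_K\neq\{a\}$. Then $Q$ is the only cut and $P$ is the only path in $Q\cup\{a\}$. This set has level $2$, so it contains some $J\in\cQ$. Since $P$ and $Q$ are thin and lie in $\cP$, the set $J$ contains both. Hence $|P|=|P\cap J|$ is odd. But $|P|-1=|P\cap Q|$ is also odd, because $P$ is a path and $Q$ is a cut. This is a contradiction.

(c) Let $P=\{a,b\}$ be that path, with $a\in A_K$ and $b\in Q_K$. By (b) we may assume that $K$ is not reversing. Take a reversing $s$-part $K'$, with $A_{K'}=\{a'\}$. By (a), the set
$$
J ~=~ Q+P+P_{K'} ~=~ \big(Q\setminus(P\cup P_{K'})\big)\cup\{a,a'\}
$$
lies in $\cP$, and a path in $J$ could only be $P$ or $P_{K'}$. Neither is contained in $J$, so $J$ contains a cut. Since $b\notin J$, it follows from (\ref{eq:cuts}) that $A_K\subseteq J$, that is, $A_K=\{a\}$.
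\end{proof}

\begin{lemma}\label{lem:swap}
Let $Q=\delta(X)$ be a reversed cut, $K$ a reversing $s$-part, and $L$ a reversing $t$-part. Then $\delta\big((X\setminus K)\cup L\big)$ is a reversed cut. If $L$ is the only $t$-part of $Q$, then $P_K$ has length two.
\end{lemma}

\begin{proof}
Write $A_K=\{a\}$ and $B_L=\{b\}$. In the graph $(V,Q)$ the terminals lie in different components. The component of $t$ contains $P_K\setminus\{a\}$ and that of $s$ contains $P_L\setminus\{b\}$. Therefore
$$
J ~=~ Q+P_K+P_L ~=~ \big(Q\setminus(P_K\cup P_L)\big)\cup\{a,b\}\, ,
$$
and this set lies in $\cP$. A path in $J$ using both $a$ and $b$ would connect these two components in $(V,Q)$. Any other path in $J$ would be $P_K$ or $P_L$ by Lemma~\ref{lem:parts}(a), and these are not contained in $J$. So $J$ contains no path, and hence it contains a reversed cut $\delta(Y)$, with $s\in Y$.

Each of the sets $X\setminus K$, $K$, $L$, and $V\setminus(X\cup L)$ induces a connected subgraph with no edge in $J$. Moreover, $P_K\setminus\{a\}$ joins $K$ to $t$ and $P_L\setminus\{b\}$ joins $s$ to $L$, and both avoid $J$. Thus $Y=(X\setminus K)\cup L$. Finally, the second edge of $P_K$ lies in $Q_K$ but not in $J$, so it does not end in $L$. If $L$ is the only $t$-part, it must end at $t$.
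\end{proof}

A \emph{terminal cut} is a cut $\delta(s\cup Y)$ where $Y$ is a union of components of $G^\circ$. Terminal cuts contain no path, so they are thin.

\begin{proposition}\label{prop:bridge}
Assume (\ref{eq:standing}). If some cut is reversed, but no path and no terminal cut is reversed, then $G$ is a Wheatstone network.
\end{proposition}

\begin{proof}
Passing to a reversing $t$-part, we find a reversed cut with only one $t$-part. Let $K$ be a reversing $s$-part of this cut. By Lemma~\ref{lem:swap} we have $P_K=\{a_1,b_1\}$, with middle vertex $u_1\in K$. Now consider the reversed cut $Q=\delta(s\cup K)$, whose only $s$-part is $K$, and let $L$ be a reversing $t$-part of $Q$. By the mirror image of Lemma~\ref{lem:swap} we have $P_L=\{a_2,b_2\}$, with middle vertex $u_2\in L$. Here $a_i=su_i$ and $b_i=u_it$. By Lemma~\ref{lem:parts}(b), $A_K=\{a_1\}$ and $B_L=\{b_2\}$.

By Lemma~\ref{lem:swap} again, $\delta(s\cup L)$ is a reversed cut. We apply Lemma~\ref{lem:parts}(c) to both sides of it. This shows that $A_L=\{a_2\}$, and that the $t$-part containing $K$ is joined to $t$ by $b_1$ only. Since every $t$-part of $Q$ is adjacent to $t$, none of them other than $L$ can be adjacent to $K$. Thus $C=K\cup L$ satisfies
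$$
\delta(C) ~=~ \{a_1,a_2,b_1,b_2\}\, .
$$
The set $F$ of edges between $K$ and $L$ is nonempty, since $Q$ is not a terminal cut. So $C$ is a component of $G^\circ$. If it is the only one, then $G$ is a Wheatstone network.

Suppose that $G^\circ$ has another component $C'$. Every path through $C'$ is disjoint from $P_K$, so it is thin and lies in $\cP$. Let $P$ be a shortest such path and let $a$ be its first edge. Then
$$
J ~=~ Q+P_K+P ~=~ (\delta(s)+P)\cup F
$$
lies in $\cP$. A path $P_1\subseteq J$ would consist of an edge $x\neq a$ at $s$ followed by a final segment of $P$. By minimality $x$ would be parallel to $a$, and $Q+P+P_1=Q\setminus\{a,x\}$ would lie in $\cP$, contradicting (R1). Hence $J$ contains a reversed cut. This cut meets $P_K$ and $P_L$, so it contains $a_1$ and $a_2$. Therefore $C$ is one of its $t$-parts. As $u_1\in C$ and $|B_C|=2$, this contradicts Lemma~\ref{lem:parts}(c).
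\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $G$ has a single edge, there is nothing to prove. Suppose that $G$ has at least two edges and that an edge $x$ joins $s$ and $t$. Then $\{x\}$ is thin, and every thin set contains $\{x\}$ or is disjoint from it. By Lemma~\ref{lem:thin}, both $\phi$ and $\psi$ are constant on the thin sets, so $\psi\in\{\phi,\phi^d\}$.

Assume now that $s$ and $t$ are not adjacent and that $\psi\notin\{\phi,\phi^d\}$. Then some path or cut is reversed, and this remains true if $\psi$ is replaced with $\psi^d$.

Suppose that $G^\circ$ is connected. By (R4) we may assume (\ref{eq:standing}), after replacing $\psi$ with $\psi^d$ if necessary. The only terminal cuts are $\delta(s)$ and $\delta(t)$. So one of Propositions~\ref{prop:theta}, \ref{prop:series}, and \ref{prop:bridge} applies.

Suppose that $G^\circ$ is not connected. Paths through different components are disjoint, so all paths are thin and lie in the same family. We may assume that it is $\cP$. Since $G$ is not a Wheatstone network, Proposition~\ref{prop:bridge} shows that the terminal cuts cannot all lie in $\cQ$. Let $\delta(s\cup Y)$ be a terminal cut in $\cP$. Exchange the attachments to $s$ and $t$ of the components in $Y$. This does not change $\phi$, and it turns the chosen cut into $\delta(s)$. After replacing $\psi$ with $\psi^d$, condition (\ref{eq:standing}) holds and every path is reversed. By Proposition~\ref{prop:theta} the new network is $\Theta_k$ with $k$ even, and hence so is $G$. \qed

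\section{The exceptional networks}

In this section we list the binary systems having the influences of an exceptional network. We then compare networks with each other.

\subsection{Wheatstone networks}

Let $\chi$ be a system on a set $N'$. Identifying components with Boolean variables, define two systems on $N'\cup\{a_1,a_2,b_1,b_2\}$ by
\begin{eqnarray*}
W\chi &=& a_1b_1\vee a_2b_2\vee(a_1b_2\vee a_2b_1)\,\chi\, ,\\
W'\chi &=& a_1a_2\vee b_1b_2\vee(a_1b_2\vee a_2b_1)\,\chi\, .
\end{eqnarray*}
They differ only by the exchange of the labels $a_2$ and $b_1$. We have $\phi_{W(H)}=W\phi_H$, and inspection of the subsets of the four new components gives
\begin{equation}\label{eq:Wdual}
(W\chi)^d ~=~ W'(\chi^d)\, .
\end{equation}

\begin{proposition}\label{prop:W}
The binary systems with the same influences as $\phi_{W(H)}$ are exactly the systems $W\chi$ and $W'\chi$, where $\chi$ is a binary system with the same influences as $\phi_H$.
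\end{proposition}

\begin{proof}
Let $N'$ be the edge set of $H$, let $U\subseteq N'$, and let $A\subseteq\{a_1,a_2,b_1,b_2\}$. For both $W\chi$ and $W'\chi$, the level of $A\cup U$ is $h_\chi(U)$ if $A$ is $\{a_1,b_2\}$ or $\{a_2,b_1\}$. For the other sets $A$ it is $0$, $1$, or $2$ according as $|A|<2$, $|A|=2$, or $|A|>2$. Thus these systems have the influences of $W\phi_H$ if and only if $\chi$ has those of $\phi_H$.

If an affine subspace $\cP'$ generates $\chi$, then $W\chi$ is generated by the affine subspace consisting of the sets
$$
\{a_1,b_2\}\cup U,\quad \{a_2,b_1\}\cup U,\quad \{a_i,b_i\}\cup(U+U')\qquad (U,U'\in\cP',~i=1,2).
$$
So $W\chi$ and $W'\chi$ are binary.

Conversely, let $\psi$ be a binary system with the influences of $W\phi_H$. By (\ref{eq:Wdual}) we may replace $\psi$ with $\psi^d$, and so we may assume (\ref{eq:standing}). By Proposition~\ref{prop:theta}, the thin paths $\{a_1,b_1\}$ and $\{a_2,b_2\}$ lie in $\cP$. Adding these two paths, we see that
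$$
\{U\subseteq N':\{a_1,b_2\}\cup U\in\cP\} ~=~ \{U\subseteq N':\{a_2,b_1\}\cup U\in\cP\}\, .
$$
By the levels computed above, this affine subspace is nonempty and does not contain $\varnothing$, so it generates a binary system $\chi$. No member of $\cP$ contains fewer than two of the four new edges. Hence $\psi(A\cup U)=\chi(U)$ when $A$ is $\{a_1,b_2\}$ or $\{a_2,b_1\}$. For the other sets $A$, the value $\psi(A\cup U)$ is determined by the level and by Lemma~\ref{lem:thin}(a). We obtain $\psi=W\chi$.
\end{proof}

\subsection{The networks $\Theta_k$ and $D_k$}

Let $k\geqslant 2$ be even and let $\{a_i,b_i\}$ $(1\leqslant i\leqslant k)$ be the paths of $\Theta_k$, which we call \emph{pairs}. The cuts of $\Theta_k$ are the \emph{transversals}, that is, the sets with exactly one edge in each pair. Let $\psi_0=\phi_{\Theta_k}$. Let $\psi_1$ (resp.\ $\psi_2$) be the binary system generated by the transversals containing an odd (resp.\ even) number of edges $b_i$.

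\begin{proposition}\label{prop:six}
For even $k$, exactly six binary systems have the influences of $\phi_{\Theta_k}$, namely $\psi_0,\psi_1,\psi_2$ and their duals. For $k=2$ they are the structure functions of $\Theta_2$ and $D_2$ under the three pairings of the four edges. For $k\geqslant 4$, only $\psi_0$ and $\psi_0^d$ are structure functions of networks.
\end{proposition}

\begin{proof}
The thin sets are the transversals and the sets that contain one pair and avoid another. Each $\psi_j$ equals $0$ on level $0$ and $1$ on level $2$. Since $k$ is even, it takes the same value on a thin set and on its complement. So the six systems have the required influences.

Let $\psi$ be any binary system with these influences. The pairs lie in a single family by (R4). Two transversals of the same parity have an even intersection, so they also lie in the same family. Hence $\psi$ is determined by its values on a pair, an odd transversal, and an even transversal. These three values are not all equal, because three such sets can be chosen with sum $\varnothing$. The six remaining possibilities are realized by the six systems above.

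The statement for $k=2$ is immediate. Let $k\geqslant 4$ and $j\in\{1,2\}$. By Theorem~\ref{thm:main}, a network with structure function $\psi_j$ or $\psi_j^d$ would be exceptional. It would then have exactly $k$ paths, or exactly $k$ cuts, or both a path and a cut of size two. But $\psi_j$ and $\psi_j^d$ each have at least $2^{k-1}>k$ minimal true sets, and those of $\psi_j$ all have size $k$.
\end{proof}

For $k\geqslant 4$, the systems $\psi_1^d$ and $\psi_2^d$ are ports of binary spikes at their tips. Binary spikes also appear as exceptions in a different reconstruction theorem, due to Oxley, Semple, and Whittle \cite{OxlSemWhi16}.

\subsection{Networks with the same influences}

Every network can be written as $W^m(G_0)$, where $m\geqslant 0$ is the number of nested bridges and $G_0$ is not a Wheatstone network. We denote by $G_0+e$ the graph obtained by joining the terminals of $G_0$ with a new edge $e$.

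\begin{theorem}\label{thm:net}
Let $G$ and $G'$ be networks on the same edge set whose structure functions have the same influences. Then $\phi_{G'}$ is obtained from $\phi_G$ or $\phi_G^d$ by a permutation of the edges. The permutation can be taken to be the identity unless $G$ is $\Theta_2$, $D_2$, or a Wheatstone network.

If $G=W^m(G_0)$ as above, then the number of structure functions of networks having the influences of $\phi_G$ is $2^m\,\nu$, where
$$
\nu ~=~
\begin{cases}
1, & \mbox{if $G_0$ is a single edge or $G_0+e$ is not planar},\\
6, & \mbox{if $G_0$ is $\Theta_2$ or $D_2$},\\
2, & \mbox{otherwise}.
\end{cases}
$$
\end{theorem}

\begin{proof}
We use induction on $m$. For $m=0$, Theorem~\ref{thm:main} and Proposition~\ref{prop:six} give the first two assertions and the value $\nu=6$. For the other values we need two facts. First, $\phi_G=\phi_G^d$ only if $G$ is a single edge, since otherwise $\delta(s)$ or an edge joining $s$ and $t$ is thin. Second, $\phi_G^d$ is the structure function of a network if and only if $G+e$ is planar. Indeed, $\phi_G^d$ is the port at $e$ of the dual of the cycle matroid of $G+e$. A connected matroid is determined by its port \cite{Leh64}, and by Whitney's criterion this dual is graphic exactly when $G+e$ is planar (see \cite{Oxl11}).

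Now let $G=W(H)$ and let $\chi$ be as in Proposition~\ref{prop:W}. If $\chi$ is the structure function of a network, then so are $W\chi$ and $W'\chi$. Conversely, from a network for $W\chi$ or $W'\chi$ we get one for $\chi$ by contracting $a_1,b_2$, deleting $a_2,b_1$, and discarding isolated vertices. Every remaining edge lies on a path because it has positive influence on $\chi$. So the count for $G$ is twice the count for $H$. By induction, such a $\chi$ is a relabeling of $\phi_H$ or $\phi_H^d$. By (\ref{eq:Wdual}), both $W\chi$ and $W'\chi$ are then relabelings of $\phi_G$ or $\phi_G^d$.
\end{proof}

\section{Applications and final remarks}

We close with two consequences of our results and a comment on their scope.

\subsection{An application to connectivity functions of matroids}

Let $M$ be a connected matroid on $E=N\cup\{e\}$, where $e\notin N$ and $N\neq\varnothing$, with rank function $r$. Its \emph{connectivity function} is $\lambda_M(X)=r(X)+r(E\setminus X)-r(E)$, and its \emph{port} at $e$ is the system
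$$
\psi_M(T) ~=~ 1-r(T\cup\{e\})+r(T)\, ,\qquad T\subseteq N.
$$
We have $\psi_{M^*}=\psi_M^d$. If $M$ is binary, then $\psi_M$ is a binary system, generated by the sets of vectors with sum $e$. If $M$ is graphic, it is the cycle matroid of $G+e$ for some network $G$, and $\psi_M=\phi_G$. Directly from the definitions,
\begin{equation}\label{eq:lambda}
\lambda_M(T\cup\{e\})-\lambda_M(T) ~=~ \psi_M(N\setminus T)-\psi_M(T) ~=~ 1-h_{\psi_M}(T)\, .
\end{equation}
So knowing the influences of the port is the same as knowing the increments of $\lambda_M$ at $e$.

\begin{corollary}\label{cor:matroid}
Let $M$ be the cycle matroid of $G+e$, where $G$ is a network, and let $M'$ be a connected binary matroid on the same ground set. Suppose that
$$
\lambda_{M'}(T\cup\{e\})-\lambda_{M'}(T) ~=~ \lambda_M(T\cup\{e\})-\lambda_M(T)\, ,\qquad T\subseteq N.
$$
Then $M'\in\{M,M^*\}$, unless $G$ is a Wheatstone network or one of $\Theta_k$, $D_k$ with $k$ even. If $M$ is $3$-connected, then $M'\in\{M,M^*\}$ without exception.
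\end{corollary}

\begin{proof}
The first assertion follows from (\ref{eq:lambda}), Theorem~\ref{thm:main}, and Lehman's theorem. Let $M$ be $3$-connected. Then $G$ is not $\Theta_k$ or $D_k$ with $k\geqslant 2$, since $M$ would have at least five elements and a series or parallel pair. If $G=W(H)$, then $H$ is a single edge, since otherwise its edge set would be one side of a $2$-separation. In that case Proposition~\ref{prop:W} leaves only $\phi_G$ and $\phi_G^d$.
\end{proof}

For $3$-connected graphic matroids, the conclusion of Seymour's theorem \cite{Sey88} therefore holds under a weaker hypothesis, which involves a single element. Proposition~\ref{prop:six} shows that this weakening is not possible for all connected graphic matroids.

\subsection{Reliability polynomials}

Let $R_G(p)$ be the probability that the terminals of $G$ are connected when the edges work independently with probability $p$. This polynomial does not depend on the labeling of the edges, and duality replaces it with $1-R_G(1-p)$. Theorem~\ref{thm:net} thus has the following consequence.

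\begin{corollary}
If the structure functions of two networks $G$ and $G'$ have the same influences, then the polynomial $R_{G'}(p)$ is either $R_G(p)$ or $1-R_G(1-p)$.
\end{corollary}

In particular, among networks the influences determine $|R_G(\frac12)-\frac12|$, although $R_G(\frac12)$ is one of the Fourier coefficients that the linear map $\PhiB$ discards.

\subsection{On the hypotheses}

In Theorem~\ref{thm:main} we cannot allow $\psi$ to be an arbitrary system. For every $k\geqslant 2$, each complementary pair of transversals of $\Theta_k$ forms a class of thin sets, and the other thin sets form one more class. By Proposition~\ref{prop:fiber}, there are $2^{2^{k-1}+1}$ systems with the influences of $\phi_{\Theta_k}$. For odd $k$, only two of them are binary.

Our proof also uses the vertices of $G$ throughout. We have not classified the pairs of binary systems with the same influences when neither of them is a network or the dual of a network.

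\end{document}
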